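\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{stat}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\textbf{Uniform Quasi--Controllability and Extremal Transients in
Weakly Coupled Symmetric Desynchronized Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\gamma\in(0,1/2]$ we construct an infinite symmetric band matrix
with zero diagonal and Euclidean norm at most $\gamma$ whose large
$N\times N$ sections generate \emph{uniformly quasi--controllable}
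desynchronized systems. By the order of updates alone, any state can be
brought into correlation with any other, with a constant independent of $N$.
These systems are stable, but their overshoot in \emph{every} norm is, up to
a constant factor, the largest that the decrease of energy allows. In the
maximum norm it has order $\sqrt N$. They also become exponentially unstable
when one coefficient is changed by an amount exponentially small in $N$. The
bandwidth and the constants depend on $\gamma$, and the number of updates is
unrestricted.
\end{abstract}

\section*{Introduction}
The components of a large system often change their states one at a time, in
an order that is not known beforehand. In the linear case this gives the
desynchronized system
\begin{equation}\label{sys}
x(n+1)=A_{i(n)}x(n),\qquad n=0,1,\ldots,
\end{equation}
where $A_i$ is the identity matrix with its $i$th row replaced by that of a
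given $N\times N$ matrix $A$, see \cite{AKKK}. If $A$ has zero diagonal,
(\ref{sys}) describes the error of the Gauss--Seidel method with a free order
of relaxations.

Kozyakin and Pokrovskii \cite{KP} asked whether large transient peaks occur
only in poorly controllable or observable systems. They proved that the
overshoot of a stable quasi--controllable family of matrices is at most the
reciprocal of its quasi--controllability measure. Their estimate of this
measure for (\ref{sys}) has the form $\alpha\beta^{N-1}$, so it leaves open
what happens in large systems.

Two classes of stable systems (\ref{sys}) are classical. In the first, $A$
contracts a weighted maximum norm, and transients are controlled
componentwise \cite{CM,Vig}. In the second, $A$ is a symmetric contraction,
and every update decreases a quadratic energy \cite{Ost,AKKK}. Consider the
most favourable example of the second class: $A$ is symmetric with zero
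diagonal, $a_{ij}=0$ for $|i-j|>b$, and the Euclidean norm of $A$ is at most
a small number $\gamma$. The synchronous system satisfies
\begin{equation}\label{sync}
\|A^n\|_\infty\le\gamma^n\sqrt{2bn+1},
\end{equation}
so its overshoot in the maximum norm is bounded independently of $N$. For the
desynchronized system the energy gives only $O(\sqrt N)$. To attain this
bound, the updates would have to collect a fixed share of the energy of all
$N$ components in one place, although each update dissipates energy and the
coupling is weak and local.

We show that this does happen, for every $\gamma>0$ and a suitable $b$. The
main result, Theorem~\ref{main}, gives matrices of the above kind whose
Euclidean quasi--controllability measure, taken over sufficiently long
products, is bounded below independently of $N$. For them the estimate of
\cite{KP} is dimension-free in the Euclidean norm. The same good
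controllability \emph{forces} the largest possible peak in every other norm
(Corollary~\ref{peak}). Thus no norm estimate essentially better than the
energy estimate holds for this class of systems. Moreover, the stability
margin of these systems under nonsymmetric perturbations is exponentially
small in $N$, and their response to bounded disturbances is exponentially
large (Theorem~\ref{frag}). These are worst-case results. The bandwidth is
very large, and we do not estimate the number of updates used.

The closest earlier work concerns products of projections. Oswald
\cite{Osw}, see also \cite{OZ}, used the logarithmic growth of triangular
truncation to slow down cyclic relaxation by a logarithmic factor. Our basic
example rests on his mechanism. Turning a vector by projections with little
loss is also the central step in the examples of Kopeck\'a and Paszkiewicz
\cite{KoPa}, which use arbitrarily small angles between subspaces. For a
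fixed finite family with regular angles, bounds on displacements and on
affine orbits are given in \cite{Mes,GT,BT}, with constants depending on the
family. Here the normals to the hyperplanes are nearly orthonormal and have a
banded Gram matrix. The new ingredient is a chain of identical blocks in
which each block recovers the energy that the next one would dissipate, so
that the relative loss is halved from block to block.

\section{Desynchronized systems and attainable states}
This section introduces the notation and the basic example. The symbol
$|\cdot|$ denotes the Euclidean norm and the corresponding operator norm.
Scalar components are called \emph{sites}. Constants in $O(\cdot)$ are
absolute.

\subsection{Definitions and first properties}
Put $\F(A)=\{A_1,\ldots,A_N\}$. The letter $W$ denotes a finite, possibly
empty, product of matrices of this family. The \emph{overshooting measure} in
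a norm $\|\cdot\|$ is $\chi=\sup_W\|W\|$, and the system is \emph{stable} if
$\chi<\infty$. By duality, the Euclidean \emph{quasi--controllability
measure} of \cite{KP} equals
$$
\sigma_p=\min_{|x|=|y|=1}\ \max_W|\langle Wx,y\rangle|,
$$
where $W$ has at most $p$ factors.

We use the following results of \cite{KP}. If $A$ is irreducible and $1$ is
not its eigenvalue, then $\F(A)$ is quasi--controllable, that is, it has no
nontrivial common invariant subspace. In this case either
$\chi\le1/\sigma_p$ in the Euclidean norm for all $p\ge N-1$, or the system
is \emph{absolutely exponentially unstable}: every nonzero initial state has
an exponentially growing trajectory.

Let $E$ be a quadratic polynomial with positive definite Hessian, called the
\emph{energy}. The derivative $\partial_iE$ is the \emph{residual} at site
$i$. The \emph{update} $P_i$ minimizes $E$ over the $i$th coordinate. If
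$E=\frac12\langle Mx,x\rangle$, then $P_i$ is an orthogonal projection for
the inner product $\langle x,y\rangle_M=\langle Mx,y\rangle$. If $M=I-A$ and
$A$ has zero diagonal, then $P_i=A_i$. For such a symmetric $A$ with
$|A|\le1/2$ we therefore have
\begin{equation}\label{energy}
|W|\le\sqrt3 .
\end{equation}

\begin{definition}
A state $x'$ is \emph{attainable} from $x$, written $x\to x'$, if it belongs
to the closed convex hull of the states obtained from $x$ by finitely many
updates.
\end{definition}

Taking this hull does not change the supremum of a norm or of a linear
functional, so attainability yields statements about actual products. It is
preserved under shifts and rescalings of the coordinates. It may be verified
with some sites held fixed.

\begin{lemma}\label{att}
{\rm (i)} The relation $\to$ is transitive.

{\rm (ii)} If $x^*$ is obtained from $x$ by minimizing $E$ over a set of
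sites, then every point of the segment $[x,x^*]$ is attainable from $x$.

{\rm (iii)} Let $\bar E(x)=\min_{\tau\in\R} E(x,\tau)$, the minimum being
reached at $\tau(x)$. If $x\to x'$ for $\bar E$, then
$(x,\tau(x))\to(x',\tau(x'))$ for $E$.
\end{lemma}

\begin{proof}
Updates are affine maps. Hence the states attainable from $x$ form the
smallest closed convex set that contains $x$ and is invariant under all
updates. This gives (i). Cyclic updating of a set of sites converges to the
minimizer over them, which gives (ii). By (ii), applied to the pair of sites
$x_i,\tau$, assertion (iii) holds for a single update of $\bar E$. The
general case follows because $\tau(x)$ is affine.
\end{proof}

In the situation of (iii) we say that $\tau$ is \emph{eliminated}.

\subsection{Example: a rotor}\label{rotor}
Fix $a\in(0,1/100]$. Choose an integer $\ell$ and a prime $L$ such that
\begin{equation}\label{par}
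\Lambda=\sum_{k=1}^{\ell}\frac1k,\qquad
\theta=\frac1{a\Lambda}\le\frac1{10},\qquad L\ge\frac{2\ell}{\theta^2}.
\end{equation}
The number $\theta$ can be made arbitrarily small. On $\Z_L$ put
$h(k)=\ii/k$ for $1\le|k|\le\ell$, and $h(k)=0$ otherwise. Its Fourier
transform
$$
\hat h(j)=2\sum_{k=1}^{\ell}\frac{\sin(2\pi jk/L)}{k}
$$
satisfies $\hat h(0)=0$ and, by the classical bound for these sums,
$|\hat h|\le8$.

Let $G=\Z_L^d$, $\omega_\xi(g)=\exp(2\pi\ii\,\xi\cdot g/L)$, and
$f:G\to[-8,8]$. Define a Hermitian operator on $\mathbb C^G$ by
$H\omega_\xi=f(\xi)\omega_\xi$. A \emph{rotor} has the state
$(\psi_0,\psi_1)\in\mathbb C^G\oplus\mathbb C^G$ and the energy
$$
\tfrac12|\psi_0|^2+\tfrac12|\psi_1|^2+a\re\langle H\psi_0,\psi_1\rangle .
$$
Its $J=2|G|$ complex coordinates are called \emph{nodes}. Each node consists
of two sites, its real and imaginary parts. The Hessian has unit diagonal and
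differs from $I$ by at most $8a$ in norm. In complex notation the residuals
are $\psi_0+aH\psi_1$ and $\psi_1+aH\psi_0$.

Call $\xi\in G$ \emph{resonant with direction} $v\ne0$ if
$f(\xi+jv)=\hat h(j)$ for all $j\in\Z_L$. Then $H\omega_\xi=0$, and for every
$\varphi:\Z_L\to\mathbb C$
\begin{equation}\label{conv}
H\bigl[\omega_\xi(g)\varphi(v\cdot g)\bigr]
=\omega_\xi(g)\,(h*\varphi)(v\cdot g),
\end{equation}
as is seen by taking a character for $\varphi$. Put
$u_\xi=(\omega_\xi,\omega_\xi)/\sqrt J$. For $z\in\mathbb C$ the state
$zu_\xi$ has energy $|z|^2/2$.

A \emph{move} is an arbitrary change of one site; it need not be an update.
The nodes with $v\cdot g=t$ form the \emph{class} $t$, where $1\le t\le L$. A
class is \emph{regular} if $\ell<t\le L-\ell$. A \emph{sweep} treats the
classes in increasing order. In each class it treats first the nodes of
$\psi_0$ and then those of $\psi_1$, in any order, moving the two sites of a
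node consecutively.

\begin{lemma}\label{turn}
Let $\xi$ be resonant, $z,z'\ne0$ and $\bigl|\log|z'/z|\bigr|\le\theta$. One
can pass from $zu_\xi$ to $z'u_\xi$ by $O(1/\theta)$ sweeps with the following
properties. The residual of the moving site, before and after its move, is
$O(\theta|z|/\sqrt J)$ in regular classes and $O(|z|/\sqrt J)$ in the others.
After each node the energy lies between $|z|^2/2$ and $|z'|^2/2$.
\end{lemma}

We call this sequence of moves a \emph{turn}.

\begin{proof}
Write $z'=ze^\zeta$ with $2\pi\le\operatorname{Im}\zeta<4\pi$. Put
$m=\lceil\operatorname{Im}\zeta/\theta\rceil$ and $z_l=ze^{l\zeta/m}$. One
sweep replaces $z_lu_\xi$ by $z_{l+1}u_\xi$, site by site. Here
$$
s=z_{l+1}-z_l=z_l\bigl(\ii\theta+O(\theta^2)\bigr).
$$
We have $\sum_{1\le t'<t}h(t-t')=\ii\Lambda_t$, where
$0\le\Lambda_t\le\Lambda$, and $\Lambda_t=\Lambda$ for regular $t$. By
(\ref{conv}) and $h(0)=0$, the residual of a node of class $t$ before and
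after its change equals $\omega_\xi(g)/\sqrt J$ times, respectively,
$$
z_l+\ii a\Lambda_ts\qquad\text{and}\qquad z_l+s+\ii a\Lambda_ts .
$$
Since $a\Lambda\theta=1$, the residual estimates follow. The term
$\ii a\Lambda_ts$ is orthogonal to $s$. Hence every node changes the energy
by the same amount $(|z_{l+1}|^2-|z_l|^2)/(2J)$.
\end{proof}

\begin{lemma}\label{base}
Let $G=\Z_L$ and $f=\hat h$. There is $\delta=O(\sqrt\theta)$ such that
$zu_0\to z'u_0$ whenever $|z'|\le(1-\delta)|z|$.
\end{lemma}

\begin{proof}
First let $|z'|=|z|$. Compare the turn with the true updates made in the same
order. If a move of site $i$ leaves the residual $r$, then the difference $y$
of the two states becomes $P_iy+re_i$. These summands are orthogonal in the
energy inner product. So the squared energy norm of the final difference is
at most
$$
\sum r^2=O(1/\theta)\,(\theta^2+\ell/L)\,|z|^2=O(\theta)|z|^2 .
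$$
Translations of $G$ and the exchange of $\psi_0$ and $\psi_1$ preserve the
energy and fix $u_0$. Averaging the true final state over these symmetries
gives an attainable state $z''u_0$ with $|z''-z'|\le\delta|z|$. Finally, a
closed convex set that comes within $\delta|z|$ of every point of the circle
of radius $|z|$ contains the disc of radius $(1-\delta)|z|$.
\end{proof}

We shall also need rotors in which the number of resonant frequencies is
comparable with the number of sites.

\begin{lemma}\label{many}
For some $d\ge2$ there is $f$ such that at least one third of all $\xi\in G$
are resonant with a direction whose last coordinate is zero.
\end{lemma}

\begin{proof}
Choose the values of $f$ on $\Z_L^{d-1}$ independently. With probability
$1/2$ take $0$, and otherwise take $\hat h(j)$ with $j$ uniform in $\Z_L$.
The lines through $\xi$ are disjoint outside $\xi$. Each carries the required
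values outside $\xi$ with probability at least $(2L)^{1-L}$, and their number
tends to infinity with $d$. For large $d$ every $\xi$ is thus resonant with
probability at least $1/3$. Take a realization with at least this proportion
of resonant points, and extend it to $G$ so that it does not depend on the
last coordinate.
\end{proof}

\section{Uniform quasi--controllability and the peak effect}
This section contains the main theorem and its consequences for transients.

\subsection{A two-sided estimate of the overshooting measure}
Denote by $A^{(N)}$ the upper left $N\times N$ section of an infinite matrix
$A$.

\begin{theorem}\label{main}
For every $\gamma\in(0,1/2]$ there are numbers $\sigma_*>0$, $N_0$ and a real
symmetric band matrix $A=(a_{ij})_{i,j\ge1}$ with the following properties.
The matrix has zero diagonal, is periodic outside a finite corner, and
satisfies $|A|\le\gamma$. For every $N\ge N_0$ and all unit vectors
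$x,y\in\R^N$, some product $W$ of matrices from $\F(A^{(N)})$ satisfies
\begin{equation}\label{corr}
|\langle Wx,y\rangle|>\sigma_* .
\end{equation}
Consequently, $\sigma_p\ge\sigma_*$ for all $p$ exceeding a number that
depends on $N$.
\end{theorem}

The proof occupies the next two subsections. We first describe the resulting
peak effect. For a norm $\|\cdot\|$ on $\R^N$ put
$$
\operatorname{ecc}\|\cdot\|=\max_{|x|=1}\|x\|\Big/\min_{|x|=1}\|x\| .
$$

\begin{cor}\label{peak}
For the matrix of Theorem \ref{main}, every $N\ge N_0$ and every norm on
$\R^N$, the overshooting measure of $\F(A^{(N)})$ satisfies
$$
\sigma_*\operatorname{ecc}\|\cdot\|\le\chi\le\sqrt3\operatorname{ecc}\|\cdot\| .
$$
In particular, in the $\ell^s$ norm, $1\le s\le\infty$, it lies between
$\sigma_*N^{|1/2-1/s|}$ and $\sqrt3\,N^{|1/2-1/s|}$.
\end{cor}

\begin{proof}
The upper bound follows from (\ref{energy}). Let $x$ minimize and $y$
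maximize the norm on the Euclidean unit sphere. By (\ref{corr}) and the
separation theorem, $\sigma_*y$ belongs to the closed absolutely convex hull
of the vectors $Wx$. Hence $\sup_W\|Wx\|\ge\sigma_*\|y\|$.
\end{proof}

Thus every Lyapunov norm of these systems is, after rescaling, within the
factor $1/\sigma_*$ of the Euclidean norm. Also, influence does not decay
with distance: by (\ref{corr}), a unit deviation of any one site can produce
a deviation $\sigma_*$ at any other. The bandwidth has to grow as
$\gamma\to0$. Indeed, if $\gamma\sqrt{2b+1}\le1$, then $\|A\|_\infty\le1$ by
(\ref{sync}), and there is no overshoot in the maximum norm.

\subsection{A chain of rotors}
Let $K_0$ be a sufficiently large absolute constant, and put
$$
a=\min\{\gamma/21,1/100\},\qquad\eta=a^2/100,\qquad K=K_0/\eta .
$$
Choose the parameters (\ref{par}) with $\theta\le1/(K_0K)$ and take the rotor
of Lemma~\ref{many}. Only the resonant frequencies and directions supplied by
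that lemma will be used for it. Choose a power of two $R\ge J/\theta^2$, and
put $\nu=K/(JR)$. These are the \emph{standard parameters}. Note that
$J\ge2L^2$ and $\nu\le1/R$.

\emph{Levels.} The sites are divided into consecutive levels $j=1,2,\ldots$\,.
Each level $j\ge2$ consists of $R$ such rotors and $2L$ \emph{spare} sites.
Its energy $E_j$ is the sum of the rotor energies and of half the squares of
the spare coordinates. Level $1$ consists of $R_1$ rotors of
Lemma~\ref{base}, with the same $a$ and with their own parameters
(\ref{par}), chosen below. Here $R_1$ is a power of two not less than the
number of sites of level $2$, and $E_1$ is the sum of the rotor energies.

\emph{Modes.} The modes of a level $j\ge2$ are the vectors
\begin{equation}\label{mode}
w=R^{-1/2}(\rho_1u_\xi,\ldots,\rho_Ru_\xi),
\end{equation}
extended by zero to the spare sites. Here $\xi$ is resonant and $\rho$ is a
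row of a fixed Hadamard matrix. Modes with the same $\xi$ form a
\emph{cluster}. Level $1$ has one cluster, defined in the same way with
$\xi=0$ and $R_1$ in place of $R$. The modes of a level are orthonormal and
are fixed by the Hessian of $E_j$. Hence, for real $t$,
\begin{equation}\label{shift}
E_j(y-tw)=E_j(y)-t\langle y,w\rangle+t^2/2 .
\end{equation}

\emph{Batches.} Divide each level $j\ge2$ into batches of $2L$ sites. The
spare sites form one batch. Every other batch consists of $L$ nodes that
belong to the same $\psi_0$ or $\psi_1$ of one rotor and differ only in the
last coordinate of $g$. Every sweep can be performed batch by batch.

Assign to each site of level $j+1$ a mode of level $j$, so that the sites of
a batch receive modes from one cluster and no mode is used more than $25$
times. For $j=1$ use distinct modes. For $j\ge2$ there are at least $J/6$
clusters, each containing at least $R/(4L)$ disjoint groups of $2L$ modes.
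The $JR/L+1$ batches can therefore be distributed with at most $25$ to a
group. We use the same assignment for all $j\ge2$. Let $V_j$ be the matrix
whose columns are the assigned modes. Then $|V_j|\le5$.

\emph{The matrix.} Denote by $x_j$ the state of level $j$, and define
\begin{equation}\label{chain}
y_j=x_j-aV_jx_{j+1},\qquad
E(x)=\sum_jE_j(y_j)=\tfrac12\langle Mx,x\rangle .
\end{equation}
The matrix $M$ is block tridiagonal, and
$|M-I|\le(1+5a)^2(1+8a)-1\le20a$. Its diagonal part $D$ equals $1$ on level
$1$ and $1+a^2$ elsewhere. Put
$$
A=I-D^{-1/2}MD^{-1/2}.
$$
This is a symmetric band matrix with zero diagonal. It is periodic outside a
finite corner, and $|A|\le21a\le\gamma$. Up to the rescaling $D^{1/2}$, the
matrices $A_i$ are the updates for $E$. Taking a section means fixing the
remaining sites at zero. From now on we work with $E$.

\emph{Charged states.} Fix one mode $w_*$ in each level. For $q>0$ and a mode
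$w$ of level $j$, define the state $Z_j(q,w)$ of the first $j$ levels by
prescribing $y_1,\ldots,y_j$ as follows:
$$
\begin{array}{ll}
y_1=\ii\sqrt{2q}\,w & \text{if }j=1,\\[2pt]
y_j=\ii\sqrt{2(1-\nu)q}\,w,\quad
(y_1,\ldots,y_{j-1})\text{ as in }Z_{j-1}(\nu q,w_*) & \text{if }j\ge2 .
\end{array}
$$
Write $Z_j(q)=Z_j(q,w_*)$. The energy $E_1+\dots+E_j$ of such a state is $q$;
we call it the \emph{charge}. The state is defined relative to the current
value of $x_{j+1}$. By Lemma~\ref{att}(ii) its charge can always be decreased
at will.

A \emph{port} of the mode $w$ of level $j$ is a further site $\tau$ that
enters $y_j$ through the term $-a\tau w$ and contributes to the energy a
\emph{load}
$$
U(\tau)=\tfrac12\lambda(\tau-\tau_*)^2,\qquad
\tfrac12\le\lambda\le1,\quad\tau_*\in\R .
$$
For example, a site of level $j+1$ is a port of its assigned mode when all
other sites above level $j$ are fixed.

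\begin{stat}\label{key}
There are $\varepsilon_*>0$ and $C_*$, depending only on the standard
parameters, with the following property. Let
$0<\varepsilon_1\le\varepsilon_*$ and $\varepsilon_j=2^{1-j}\varepsilon_1$.
Then the rotors of level $1$ can be chosen so that the assertions below hold
for all $j\ge1$ and $q>0$.

{\rm (a)} By updates of the first $j$ levels,
$Z_j(q,w)\to Z_j((1-L\varepsilon_j)q,w')$ for all modes $w,w'$. If these
modes lie in one cluster, the factor $L$ can be omitted.

{\rm (b)} Let a port of $w$ have two values with $U(\tau),U(\tau')\le\eta q$.
By updates of the first $j$ levels and of the port,
$$
(Z_j(q,w),\tau)\to(Z_j(q',w),\tau'),\qquad
q'=(1-\varepsilon_j)q+U(\tau)-U(\tau').
$$

{\rm (c)} Let the first $j$ levels be in the state $Z_j(q)$, and let
$|y_{j+1}|^2\le\eta q/4$. By updates of the first $j+1$ levels one can attain
$Z_{j+1}(q')$ with $q'=(1-C_*\varepsilon_j)(q+E_{j+1}(y_{j+1}))$.
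\end{stat}

The proof is given in the Appendix. We fix $\varepsilon_1\le\varepsilon_*$ so
small that
\begin{equation}\label{prod}
100L\varepsilon_1\le1,\qquad\prod_{j\ge1}(1-C_*\varepsilon_j)\ge\tfrac12 .
\end{equation}
This completes the definition of $A$.

\subsection{Proof of Theorem \ref{main}}
Let the first $N$ sites contain $k\ge2$ complete levels. Denote by
$\mathscr A(x)$ the closed absolutely convex hull of the states obtained from
$x$ by updates. Write $x\succ x'$ if $cx'\in\mathscr A(x)$. Here and below
$c$ stands for positive constants that depend only on the infinite matrix $A$.
Since $x'\in\mathscr A(x)$ implies $\mathscr A(x')\subseteq\mathscr A(x)$, a
bounded number of such relations can be composed or added. When a state
$Z_j(q)$ is used as a vector, its higher levels are zero, so that
$Z_j(q)=\sqrt q\,Z_j(1)$. As in \cite{KP}, we use the identity
\begin{equation}\label{loc}
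M_{ii}^{-1}\langle x,e_i\rangle_M\,e_i=x-P_ix\in2\mathscr A(x).
\end{equation}

\emph{Step 1: $e_i\succ e_{i'}$ for all sites $i,i'$.} In the graph of $M$,
every site of level $2$ is adjacent to the real part of every node of level
$1$. Every imaginary part in level $1$ is adjacent to a real part. So the
first two levels form a fixed connected graph. By (\ref{loc}), the assertion
holds for sites of level $1$. In particular $e_i\succ Z_1(1)$ for these
sites.

Let $i$ belong to a level $j\ge2$. Starting from $Z_1(1)$, apply
Proposition~\ref{key}(c) repeatedly to reach level $j-1$. Then apply (a) to
select the mode $w$ assigned to $i$. By (\ref{prod}) the charge is still at
least $1/4$. The site $i$ is a port with load $\tau^2/2$, so by (b) it can be
moved from $0$ to $\sqrt{\eta/2}$. In the resulting state $y_{j-1}$ is a real
multiple of $\ii w$ and is orthogonal to $w$. By (\ref{shift}) the residual
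at $i$ is therefore $\sqrt{\eta/2}$. Hence some product $W$ of updates
satisfies
$$
|\langle WZ_1(1),e_i\rangle_M|\ge c .
$$
By (\ref{loc}), $Z_1(1)\succ e_i$. The adjoint $W^*$ with respect to
$\langle\cdot,\cdot\rangle_M$ is the same product in reverse order. Since
$Z_1(1)$ is supported on level $1$, the vector $W^*e_i$ has a residual of
modulus at least $c$ at some site $i'$ of that level. Thus $e_i\succ e_{i'}$.
Any two sites are now connected through level $1$.

\emph{Step 2: $x\succ|x|Z_k(1)$ for all $x\ne0$.} Put $m=\max_j|x_j|$. The
matrix $M-I$ is block tridiagonal with norm at most $1/5$, so
$|(Mx)_j|\ge m/2$ at a level where the maximum is reached. The levels have
bounded size. By (\ref{loc}) and Step~1, $x\succ me_i$ for every site $i$.

Obtain $\tilde x$ from $x$ by setting levels $1$, $2$ and the incomplete
level $k+1$ to zero. Put $q=32m^2/\eta$. The vector $\tilde x+Z_1(q)$ differs
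from $x$ at a bounded number of sites, by at most a constant times $m$ at
each. Therefore
$$
x\succ\tilde x+Z_1(q).
$$
In the latter state level $1$ is in the state $Z_1(q)$, and
$|y_j|^2\le4m^2=\eta q/8$ for $j\ge2$. Apply Proposition~\ref{key}(c) for
$j=1,\ldots,k-1$. By (\ref{prod}) the charge never falls below $q/2$, so each
application is legitimate. We attain $Z_k(q')$ with
$$
q'\ge\tfrac12\bigl(q+E(\tilde x)\bigr)\ge c|x|^2,
$$
because $|x|^2\le|\tilde x|^2+3m^2$.

\emph{Step 3.} Let $x,x'$ be unit vectors. By Step~2 the vector $cZ_k(1)$
belongs to both $\mathscr A(x)$ and $\mathscr A(x')$. Hence there are
products $W_1,W_2$ with
$$
|\langle W_2^*W_1x,x'\rangle_M|=|\langle W_1x,W_2x'\rangle_M|\ge c .
$$
The sections of $M$ and $D$, and their inverses, are uniformly bounded. So
this proves (\ref{corr}). The assertion about $\sigma_p$ follows by
compactness of the set of pairs of unit vectors. \qed

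\section{Fragility of stability}
In this concluding section we consider errors in the coefficients and
persistent disturbances. For an $N\times N$ matrix $A$, let $\Gamma(A)$ be
the supremum of $|x(n)|$ over all orders of updates and all solutions of
$$
x(n+1)=A_{i(n)}x(n)+\phi(n)e_{i(n)},\qquad x(0)=0,\quad|\phi(n)|\le1 .
$$

\begin{theorem}\label{frag}
{\rm (i)} Let $A$ be any symmetric $N\times N$ matrix with zero diagonal and
$|A|\le1/2$. Then $\Gamma(A)\le2^{N+2}$, and $\F(A+B)$ is stable whenever
$|B|<1/\Gamma(A)$.

{\rm (ii)} For the matrix constructed in Section 2 there are $c,C>0$ with the
following property. For every sufficiently large $N$ there are sites
$i\ne i'$ such that $\F(A^{(N)}+\delta e_ie_{i'}^T)$ is absolutely
exponentially unstable whenever $Ce^{-cN}\le|\delta|\le1/4$. In particular,
$\Gamma(A^{(N)})\ge e^{cN}/C$.
\end{theorem}

Part (i) is included to show that the exponential scale in (ii) is the right
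one. Its proof uses a Lyapunov function of a type known from the theory of
polyhedral Skorokhod maps, see \cite{KV}.

\begin{proof}
(i) Put $M=I-A$ and let $\|\cdot\|$ be the norm of
$\langle\cdot,\cdot\rangle_M$. Let $\Pi_S$ be the orthogonal projection onto
the span of $\{e_i:i\in S\}$. For $i\notin S$ we have
$\|e_i-\Pi_Se_i\|^2\ge1/2$, and so
\begin{equation}\label{inc}
\|\Pi_{S\cup\{i\}}x\|^2-\|\Pi_Sx\|^2
\le2\bigl(|\langle x,e_i\rangle_M|+\|\Pi_Sx\|\bigr)^2 .
\end{equation}
Put $l_k=2^{k+1}-2$ and
$\Phi(x)=\max_S\bigl(l_{|S|}^2+\|x-\Pi_Sx\|^2\bigr)$.

Let $x'=A_ix+\phi e_i$ with $|\phi|\le1$, so that
$|\langle x',e_i\rangle_M|\le1$. Let $S$ give the maximum in $\Phi(x')$.
Comparison with the empty set shows that $\|\Pi_Sx'\|\le l_{|S|}$. Since
$l_{k+1}^2>l_k^2+2(1+l_k)^2$, inequality (\ref{inc}) forces $i\in S$. But
$x'-x$ is a multiple of $e_i$, so $\Phi(x')\le\Phi(x)$. Thus
$\|x(n)\|^2\le\Phi(0)=l_N^2$, and $\Gamma(A)\le2^{N+2}$.

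A trajectory of $\F(A+B)$ is a disturbed trajectory of $\F(A)$ with
$\phi(n)=(Bx(n))_{i(n)}$. Hence $X=\max_{m\le n}|x(m)|$ satisfies
$X\le\sqrt3\,|x(0)|+\Gamma(A)|B|X$. This proves stability.

(ii) Let $i,i'$ be spare sites of the last complete level $k$, and denote
their values by $\tau_1,\tau_2$. The perturbed update of $i$ minimizes
$E-\delta'\tau_1\tau_2$, where $\delta'=(1+a^2)\delta$. All other updates are
unchanged. Keep the other sites of levels $k$ and $k+1$ at zero. With
$\tau_2$ fixed, the site $i$ is a port with load
$(\tau_1-\delta'\tau_2)^2/2$. With $\tau_1$ fixed, the site $i'$ is a port
with load $\tau_2^2/2$.

Start from $Z_{k-1}(1)$. Put $s=\sqrt\eta$ and
$s'=s\operatorname{sign}\delta$. Using Proposition~\ref{key}(a),(b), carry
$(\tau_1,\tau_2)$ around the rectangle
$$
(0,0),\quad(0,s'),\quad(s,s'),\quad(s,0),\quad(0,0),
$$
and return to the mode $w_*$. The loads never exceed $\eta/2$, and the charge
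stays in $[1/2,2]$. The four changes of load add $|\delta'|\eta$ to the
charge. The four moves and five changes of mode lose at most
$20L\varepsilon_{k-1}$.

If $|\delta|\eta>20L\varepsilon_{k-1}$, we have attained the initial vector
multiplied by a number greater than $1$. By repetition, the perturbed family
is not stable. Since $k$ grows linearly with $N$, this inequality holds for
$|\delta|\ge Ce^{-cN}$.

The perturbed matrix has norm at most $3/4$. It is irreducible, because the
first two levels are connected and every later site is adjacent to the
preceding level. None of these connections uses the perturbed entry. By the
results of \cite{KP} quoted in Section~1, the system is absolutely
exponentially unstable. The estimate of $\Gamma(A^{(N)})$ follows from (i).
\end{proof}

\section*{Appendix. Proof of Proposition \ref{key}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
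We prove (a) and (b) by induction on $j$, and then deduce (c). Under the
assumptions of (b), put $\Delta=\tau'-\tau$. Then
\begin{equation}\label{size}
|\Delta|\le4\sqrt{\eta q},\qquad
|U'|\le\sqrt{2\eta q}\quad\text{between $\tau$ and $\tau'$}.
\end{equation}

\medskip\noindent\textbf{The first level.}
The number $\delta$ of Lemma~\ref{base} can be made arbitrarily small.
Applying that lemma to each rotor gives (a).

For (b), write $y_1=zw$ with $z\in\mathbb C$. With the port fixed, $z$ can be
replaced by any number of modulus at most $(1-\delta)|z|$. The residual of
the port is $U'(\tau)-a\re z$. Put $\tau_l=\tau+l\Delta/m$. For
$l=1,\ldots,m$, replace $z$ by a number of modulus $(1-\delta)|z|$ with real
part $U'(\tau_l)/a+a\Delta/m$, and update the port. It moves from
$\tau_{l-1}$ exactly to $\tau_l$.

By (\ref{size}) the required real parts have modulus at most $\sqrt q/5$,
whereas $|z|\ge\sqrt q$ as long as the total loss is below $q/4$. Each update
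of the port loses $(\lambda+a^2)\Delta^2/(2m^2)$. So the total loss,
including a last passage of $z$ to the imaginary axis, is
$O(1/m+m\delta)q$. Choosing $m$ large and then $\delta$ small proves (b) for
$j=1$.

\medskip\noindent\textbf{Schedules.}
Assume (a) and (b) for level $j$, and write $\varepsilon=\varepsilon_j$. We
use the first $j$ levels to realize moves in level $j+1$.

Let $\E$ be $E_{j+1}(y_{j+1})$, plus the load $U$ if a port of a mode $w$ of
level $j+1$ is present. This port is either fixed or eliminated. Elimination
may begin whenever its residual is zero. The port does not enter
$E_1+\dots+E_j$. By (\ref{shift}), the second derivative of $\E$ in a site
$i$ of level $j+1$ equals $1$ when the port is fixed, and
$1-a^2w_i^2/(\lambda+a^2)$ when it is eliminated. In both cases it lies in
$[1/2,1]$. So, with the other sites of level $j+1$ fixed, $i$ is a port of
its assigned mode of level $j$. Its load is at most $(\partial_i\E)^2$.

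A \emph{schedule} is a finite sequence of moves in level $j+1$, started when
the lower levels are in a state $Z_j(q_0)$. Its \emph{reserve} after $t$
moves is
$$
q_t=q_0+\E_0-\E_t .
$$
It is \emph{admissible} if all reserves are positive and the load of each
moving site, before and after its move, is at most $\eta/2$ times the reserve
before the move. Its \emph{cost} is the sum of the following amounts, each
computed with the current reserve $q_t$: $2q_t$ for every move, $Lq_t$
whenever a batch is entered, and $Lq_t$ at the end.

We execute each move by selecting its mode with (a) and then applying (b).
When the port is eliminated we also use Lemma~\ref{att}(iii). At the end we
return to $w_*$. The cluster changes only when a batch is entered and at the
end. Suppose that
\begin{equation}\label{exec}
\varepsilon\cdot\text{cost}\le\tfrac12\min_tq_t .
\end{equation}
By induction on the moves, the actual charge lies between
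$q_t-\varepsilon\cdot\text{cost}$ and $q_t$, so the assumption of (b) always
holds. Thus an admissible schedule can be executed, and it leaves the lower
levels in $Z_j(q)$ for any prescribed positive
\begin{equation}\label{final}
q\le q_{\rm end}-\varepsilon\cdot\text{cost}.
\end{equation}
In all schedules below, the ratio of the cost to the least reserve is bounded
in terms of the standard parameters. Hence (\ref{exec}) holds if
$\varepsilon_*$ is small. We also require $L\varepsilon_*\le\nu/100$.

\medskip\noindent\textbf{The cost of a turn.}
Let $Q$ be the initial charge of the first $j+1$ levels, and put
$q_*=Q/(JR)$. The initial reserve is $\nu Q=Kq_*$, and the choice of $R$
gives $Q/R^2\le\theta^2q_*$.

Consider a turn of one rotor whose energy lies between $Q/(2R)$ and $2Q/R$.
Suppose that it starts with a reserve between $0.9Kq_*$ and $1.1Kq_*$, and
that its end states differ in $\E$ by $O(Q/R^2)$. We claim that it can be
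realized by an admissible schedule with
\begin{equation}\label{cost}
\text{cost}=O(\theta KQ/R),\qquad\min_tq_t\ge\theta^2Kq_*/4 .
\end{equation}

If the port is eliminated, we prescribe the moves as if it stayed at its
value at the start of the turn. The displacement of the rotor has norm
$O(\sqrt{Q/R})$, and the restriction of $w$ to this rotor has norm
$R^{-1/2}$. So the port actually deviates by $O(\sqrt Q/R)$. This changes
$\E$ by $O(Q/R^2)$ and each $\partial_i\E$ by $O(\sqrt{q_*}/R)$.

In both cases, therefore, Lemma~\ref{turn} applies with
$|z'/z|=1+O(1/R)$. After each node, $\E$ is within $O(\theta^2q_*)$ of its
initial value. The loads, and the changes of $\E$ inside a node, are
$O(\theta^2q_*)$ in regular classes and $O(q_*)$ in the others. Since
$\eta K=K_0$ is large, the full reserve suffices for the irregular classes.
A reserve of about $\theta^2Kq_*$ suffices for the regular ones.

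In each sweep, on reaching the regular classes, we park the excess reserve.
Displace spare sites one after another, each taking the fraction $\eta/4$ of
the current reserve, until the reserve first falls below $\theta^2Kq_*$. This
needs $O(\eta^{-1}\log\theta^{-1})\le2L$ sites. During the regular classes
the reserve varies by the relative amount $O(1/K)$. Afterwards, return the
spare sites in reverse order. Before each return the reserve is at least half
of what it was before the corresponding displacement. So these moves are
admissible too.

The regular nodes of a sweep cost $O(J\theta^2Kq_*)$, because every batch of
a rotor has $L$ nodes. There are at most $\theta^2J$ other nodes, and they
cost $O(J\theta^2Kq_*)$ as well. Parking costs $O(LKq_*)$, and
$L\le\theta^2J$. Summing over $O(1/\theta)$ sweeps gives (\ref{cost}).

\medskip\noindent\textbf{Assertion (b) for level $j+1$.}
Put $Q'=(1-\varepsilon/2)Q+U(\tau)-U(\tau')$. Let $w$ be given by
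(\ref{mode}). Write the part of $y_{j+1}$ in the rotor $c$ as
$\rho_cz_cu_\xi$, and put $\kappa=a/\sqrt R$. Increasing the port by $t$
subtracts $\kappa t$ from every $z_c$. The residual of the port is
$U'(\tau)-\kappa\sum_c\re z_c$. Initially every rotor has the energy
$e=(1-\nu)Q/R$. Define
$$
e_1=e+\frac{U(\tau)-U(\tau')}R,\qquad
s=\frac{(\lambda+a^2)\Delta}{R\kappa},
$$
$$
t_c=\frac{c-1/2}R,\qquad
b_c=\frac{U'(\tau)}{R\kappa}+s\Bigl(t_c-\frac12\Bigr).
$$
By (\ref{size}) and $\eta=a^2/100$, both $b_c$ and $b_c+s-\kappa\Delta$ have
modulus less than $\sqrt{Q/R}$. Also $e,e_1\ge0.9Q/R$. So there are real
$\beta_c,\beta_c'$ with
\begin{equation}\label{beta}
b_c^2+\beta_c^2=2e,\qquad(b_c+s-\kappa\Delta)^2+\beta_c'^2=2e_1 .
\end{equation}
The schedule makes three passes through the rotors.

In the first pass the port is fixed, and each $z_c$ is turned to
$b_c+\ii\beta_c$. These turns preserve $\E$. Since
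$\kappa\sum_cb_c=U'(\tau)$, the residual of the port is now zero.

In the second pass the port is eliminated. For $c=1,\ldots,R$ in succession,
we add $\rho_c(s+\ii\beta_c'-\ii\beta_c)u_\xi$ to the part of $x_{j+1}$ in
the rotor $c$. Each such change advances the port by
$\kappa s/(\lambda+a^2)=\Delta/R$. The increment of a quadratic function
equals the displacement times the gradient at the midpoint. So the $c$th
change increases $\E$ by
$$
s\Bigl(b_c+\frac s2-\kappa\Delta t_c\Bigr)+\frac{\beta_c'^2-\beta_c^2}2 .
$$
By (\ref{beta}) and $\kappa(s-\kappa\Delta)=\lambda\Delta/R$, this equals
$$
e_1-e+\kappa\Delta\Bigl(b_c+s(1-t_c)-\frac{\kappa\Delta}2\Bigr)
=e_1-e+\frac\Delta R\Bigl(U'(\tau)+\frac{\lambda\Delta}2\Bigr)=0 .
$$
Each change can therefore be made by a turn of the kind considered above. At
the end of this pass the port is at $\tau'$ and, by (\ref{beta}), every rotor
has the energy $e_1$.

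In the third pass the port is fixed again, and each $z_c$ is turned to
$\ii\sqrt{2e'}$, where $e'=(1-\nu)Q'/R$. We have
$$
R|e'-e_1|\le(\nu\eta+\varepsilon)Q\le\nu Q/10 .
$$
So each turn changes $\E$ by $O(Q/R^2)$, and the reserve between turns stays
in $[0.9Kq_*,1.1Kq_*]$.

By (\ref{cost}) the $3R$ turns cost $O(\theta KQ)\le Q/2$, because
$\theta K\le1/K_0$. The final reserve is
$$
Q+U(\tau)-U(\tau')-(1-\nu)Q'=\nu Q'+\varepsilon Q/2 .
$$
By (\ref{final}) the lower levels can be left in $Z_j(\nu Q')$. This proves
(b) with $\varepsilon_{j+1}=\varepsilon/2$.

\medskip\noindent\textbf{Assertion (a) for level $j+1$.}
Modes of one cluster differ only in the signs of the rotors. One turn of each
rotor gives the required sign and the energy $(1-\varepsilon/2)e$. The cost
is at most $Q/2$, and we conclude as above.

For different clusters put $Q'=(1-L\varepsilon/2)Q$. In each rotor replace
the old values directly by the required new ones, batch by batch, first
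throughout $\psi_0$ and then throughout $\psi_1$. While one half is being
changed, the other is annihilated by $H$. So the residual of a moving site is
its own value, and the loads are $O(q_*)$. Every node changes $\E$ by the
same amount, and the total change is at most $L\varepsilon Q$ in modulus. The
reserve thus stays in $[Kq_*/2,2Kq_*]$, and the schedule is admissible.

Its cost is $O(JRKq_*)=O(KQ)\le LQ/2$. Its final reserve is
$\nu Q'+L\varepsilon Q/2$. So (\ref{final}) gives the required state, and the
induction is complete.

\medskip\noindent\textbf{Assertion (c).}
Put $T=q+E_{j+1}(y_{j+1})$. No reserve exceeds $T$. So a schedule that moves
each site at most twice costs at most $C_*T$, where $C_*$ depends only on the
standard parameters. Put $T'=(1-C_*\varepsilon)T$.

First set the coordinates of $y_{j+1}$ to zero one at a time. The loads and
the values of $\E$ do not exceed the initial value of $|y_{j+1}|^2$, which is
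at most $\eta q/4$. The reserve is at least $q/2$, so these moves are
admissible.

Then fill the rotors with the values prescribed by $Z_{j+1}(T')$, in each
rotor first $\psi_0$ and then $\psi_1$. As before, the residual of a moving
site is its own value. The loads are at most $T/(JR)$, and the reserve is at
least $\nu T=KT/(JR)$. So these moves are admissible as well. The final
reserve is $\nu T'+C_*\varepsilon T$. By (\ref{final}) the state
$Z_{j+1}(T')$ is attainable, and the proposition is proved. \qed

\end{document}
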